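# Finding a Minimally Generalized Linear Chordal Graph Pattern: Polynomial Time for Leafage Five, NP-Hard for Leafage Six

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A chordal graph has leafage at most $\ell$ if it is the intersection graph of subtrees of a tree with at most $\ell$ leaves. Interval graphs are the case $\ell=2$. For them, Yamasaki and Shoudai showed that linear patterns with simplicial variables can be matched and minimally generalized in polynomial time. This paper asks how far the underlying line may branch before this fails. We prove that both problems are solvable in polynomial time for leafage at most five and are NP-hard for leafage six. We also prove that list restricted isomorphism of chordal graphs is solvable in polynomial time for leafage at most four and is NP-complete for leafage five.

**key words:** *interval graphs, chordal graphs, leafage, graph structured patterns, list isomorphism, computational learning theory*

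## 1. Introduction

A graph is *chordal* if it has no induced cycle of length four or more. Equivalently, its vertices can be represented by subtrees of a host tree so that two vertices are adjacent precisely when their subtrees meet [9]. The least possible number of leaves of the host tree is the *leafage* of the graph [12]. The graphs of leafage at most two are the interval graphs.

Yamasaki and Shoudai [17] introduced interval graph patterns, in which some simplicial vertices are variables to be replaced by graphs. A pattern is *linear* if its variables are replaced independently. They gave polynomial time algorithms for matching a linear pattern against an interval graph, and for finding a minimally generalized linear pattern explaining a finite set of interval graphs. They also named chordal graphs as a subject for future work. Their definitions apply to chordal graphs without change, which suggests a quantitative question: *how many leaves may the host tree have while both problems remain tractable?* Unless P = NP, the answer is five.

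| Problem | Polynomial time | NP-hard |
|---|---|---|
| Matching a linear pattern | leafage ≤ 5 (Theorem 5) | leafage 6 (Theorem 2) |
| Finding a minimally generalized linear pattern | leafage ≤ 5 (Theorem 7) | leafage 6 (Theorem 8) |
| List isomorphism | leafage ≤ 4 (Theorem 6) | leafage 5 (Theorem 3) |

The algorithms need the leafage bound only for the prime induced subgraphs of their inputs.

Ordinary isomorphism has no such threshold. It is solvable in polynomial time for every fixed leafage (Ağaoğlu and Hliněný [1]), and is even fixed-parameter tractable (Arvind et al. [4]). Pattern matching, however, asks for an isomorphism that sends each variable to an admissible place, and such isomorphisms need not form a coset of a group. The algorithm of [17] can try both orientations of a Q-node of a PQ-tree. In our setting, a Q-node becomes a prime chordal graph with a possibly large automorphism group. Our main step shows that, with at most five leaves, this group breaks into two factors after a bounded number of choices. Each factor has at most half of the orbits that cause difficulty.

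Among related works, Yoshimura et al. [18] studied polynomial time inference of cograph patterns. Lubiw [13] proved that list isomorphism is NP-complete. Klavík et al. [11] showed that it is solvable in polynomial time for interval graphs and NP-complete for chordal graphs of unrestricted leafage. Theorems 3 and 6 locate the boundary between these two results. Our reductions adapt the clause gadgets of [11], [13] and the parity gadget of [5]. Cutting a graph at the branching cliques of its host tree comes from Chaplick et al. [6] and from [1].

Section 2 defines chordal graph patterns. Section 3 treats matching, first the hardness results and then the algorithm. Section 4 treats minimally generalized patterns. Section 5 gives the consequence for inductive inference.

## 2. Chordal Graph Patterns

Graphs are finite, simple and nonempty, and $|G|$ is the number of vertices of $G$. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$. For a vertex set $D$, $N(D)$ is the set of vertices outside $D$ with a neighbor in $D$. A vertex $v$ is *simplicial* if $N(v)$ is a clique.

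In a representation on a host tree $T$, the subtree of $v$ is $T_v$, and $T_D=\bigcup_{v\in D}T_v$. The *bag* of a node $t$ is $\{v\mid t\in T_v\}$. Contracting edges whose two bags are nested does not increase the number of leaves, so we may assume that all bags are maximal cliques. A chordal graph $G$ has at most $|G|$ maximal cliques, and they can be listed in polynomial time.

A *module* is a vertex set whose members have the same neighbors outside it. A graph with at least four vertices is *prime* if its only nonempty modules are the singletons and the whole set. We use Gallai's theorem [8]. If a graph with at least two vertices and its complement are both connected, then its maximal proper modules partition the vertices, and the quotient graph is prime. Conversely, every partition into modules with a prime quotient arises in this way.

**Definition 1:** A *linear chordal graph pattern*, or simply a *pattern*, is a chordal graph with a distinguished set of pairwise nonadjacent simplicial vertices, called *variables*. The other vertices are *constants*. A chordal graph is regarded as a pattern without variables. Isomorphisms of patterns preserve the set of variables.

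Since all patterns here are linear, we omit variable labels.

**Definition 2:** For a variable $x$ of $g$ and a pattern $e$, the pattern $g[x/e]$ is obtained by replacing $x$ with a copy of $e$ and joining every vertex of the copy to all of $N(x)$. A *substitution* $\theta$ does this for each variable $x$, with a pattern $\theta(x)$. We write $f\preceq g$, and say that $g$ *matches* $f$, if $f\cong g\theta$ for some $\theta$.

Equivalently, $f\preceq g$ if there is a *collapse* from $f$ to $g$. This is a surjection $h:V(f)\to V(g)$ with two properties:

- The preimage of each constant is a single constant.
- If $h(u)\ne h(v)$, then $u,v$ are adjacent if and only if $h(u),h(v)$ are adjacent.

The relation $\preceq$ is transitive. Let $w(g)$ be $|g|$ plus the number of constants of $g$. If $f\preceq g$, then $w(f)\ge w(g)$, with equality only if $f\cong g$.

Substitution can increase leafage, so we use the following larger classes.

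**Definition 3:** For $\ell\ge2$, let $\mathcal{CG}_\ell$ be the class of chordal graphs whose prime induced subgraphs all have leafage at most $\ell$. Let $\mathcal{LCGP}_\ell$ be the class of patterns whose underlying graphs are in $\mathcal{CG}_\ell$. With $\ell$ fixed, put $L(g)=\{G\in\mathcal{CG}_\ell\mid G\preceq g\}$. A pattern $g\in\mathcal{LCGP}_\ell$ *explains* a finite nonempty set $S\subseteq\mathcal{CG}_\ell$ if $S\subseteq L(g)$. It is *minimally generalized* if, in addition, no $f\in\mathcal{LCGP}_\ell$ satisfies $S\subseteq L(f)\subsetneq L(g)$.

The class $\mathcal{CG}_\ell$ contains all graphs of leafage at most $\ell$. It is closed under substitution, because a prime induced subgraph either lies inside one substituted module or meets each of them at most once. A pattern matching a graph in $\mathcal{CG}_\ell$ embeds in it as an induced subgraph, and so belongs to $\mathcal{LCGP}_\ell$.

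The next decomposition takes the place of the PQ-tree.

**Lemma 1:** A pattern $f$ with at least two vertices has exactly one of the following types.

- **(P)** It is disconnected. Its *children* are its components.
- **(U)** It has a *universal* constant $u$, that is, one adjacent to all other vertices. Its child is $f-u$.
- **(Q)** It and its complement are connected. Its children $f_q$ are induced by its maximal proper modules and are indexed by the vertices $q$ of the prime quotient $Q(f)$. If $q$ is not simplicial in $Q(f)$, then $f_q$ is a clique of constants.

*Proof.* Suppose that the complement is disconnected. Then $f$ is a join of two graphs. One of them is complete, since $f$ has no induced 4-cycle, so $f$ has a universal vertex. If $f$ is not complete, this vertex is not simplicial and is therefore a constant. If $f$ is complete, it has at most one variable. In both cases $f$ has type (U).

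In type (Q), let $q$ have two nonadjacent neighbors. Then no vertex of $f_q$ is simplicial in $f$, and two nonadjacent vertices of $f_q$ would lie on an induced 4-cycle. □

In type (U), the choice of $u$ does not matter up to isomorphism, and we fix one. The *parts* of $f$ are $f$, its children, their children, and so on. There are fewer than $2|f|$ parts. The three constructions preserve interval graphs when the quotient is an interval graph, so $\mathcal{LCGP}_2$ is exactly the class of linear patterns of [17].

Let $f^{(k)}$ be the graph obtained by substituting a path on $k$ vertices for every variable of $f$.

**Lemma 2:** If $k>\max(3,|g|)$ and $f^{(k)}\preceq g$, then $f\preceq g$. Consequently, for $f,g\in\mathcal{LCGP}_\ell$, we have $L(f)\subseteq L(g)$ if and only if $f\preceq g$.

*Proof.* A collapse from $f^{(k)}$ to $g$ identifies two vertices of each inserted path. Its fibers are modules and the path is prime, so the whole path is mapped to one variable. Shrinking the paths back gives a collapse from $f$ to $g$. The second statement follows from $f^{(k)}\in L(f)$ and transitivity. □

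In the *list isomorphism* problem we are given graphs $G,G'$ and lists $\Lambda(v)\subseteq V(G')$ for vertices $v$ of $G$. We ask for an isomorphism $\varphi$ with $\varphi(v)\in\Lambda(v)$. A vertex without a list is unrestricted. We use the following known results.

**Theorem 1:** Each of the following can be done in polynomial time.

1. ([10]) Representing a chordal graph on a host tree with the minimum number of leaves.
2. ([11]) Deciding list isomorphism of interval graphs.
3. ([3]) For a fixed $b$ and two hypergraphs with at most $b$ points of each color, finding a color-preserving isomorphism if one exists, together with generators of the color-preserving automorphism group.
4. ([15]) Computing orbits and pointwise stabilizers in a permutation group given by generators, and coset representatives of a pointwise stabilizer of bounded index.

## 3. Chordal Graph Pattern Matching

### 3.1 Hardness

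We reduce from positive 1-in-3 SAT, which is NP-complete [14]. An instance consists of three-element sets $C_1,\dots,C_m$ with union $\{1,\dots,n\}$. A solution is a map $a:\{1,\dots,n\}\to\{0,1\}$ taking the value 1 exactly once on each $C_j$. Bits are added modulo 2.

**Definition 4:** Let $P_1,\dots,P_n,R_1,\dots,R_m$ be disjoint sets, called *levels*, each of size at least two. Let $K$ be a set of pairs $(p,r)\in(\bigcup P_i)\times(\bigcup R_j)$. In the *two-track graph* on these data, $K$ is a clique and the union of the levels is an independent set. A pair $(p,r)\in P_i\times R_j$ is adjacent, outside $K$, exactly to $p$, to $r$, and to all vertices of $P_1,\dots,P_{i-1},R_1,\dots,R_{j-1}$.

If all $|P_i|=b$ and all $|R_j|=c$, this graph has leafage at most $b+c$. To see this, take a subdivided star with $b+c$ legs. Represent the vertices of $P_i$ by the $i$-th nodes of the first $b$ legs, and those of $R_j$ by the $j$-th nodes of the other legs. Each vertex of $K$ is represented by the center together with an initial portion of each leg. The bound survives substitution of interval graphs for vertices of the levels, since we can stretch their nodes into paths.

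**Theorem 2:** Deciding whether a linear chordal graph pattern $g$ matches a chordal graph $G$ is NP-complete, even if both have leafage at most six.

*Proof.* A collapse is a certificate. For hardness, define two-track graphs $F_0$ and $F_1$. In $F_\varepsilon$, let $P_i=\{p_{i,0},p_{i,1}\}$. Let $R_j$ consist of the four vertices $r_{j,t}$, where $t:C_j\to\{0,1\}$ has sum $\varepsilon$. The clique $K_\varepsilon$ consists of the $12m$ pairs $(p_{i,t(i)},r_{j,t})$ with $i\in C_j$.

To obtain $g$ from $F_0$, make every $r_{j,t}$ a variable, and replace each $r_{j,000}$ by two nonadjacent variables. To obtain $G$ from $F_1$, replace each $r_{j,t}$ with $t\ne111$ by two nonadjacent vertices. We call the one or two vertices arising from $r_{j,t}$ its *copies*. Both $g$ and $G$ have leafage at most six.

Let $a$ be a solution. Map $p_{i,b}$ to $p_{i,b+a(i)}$, map the copies of $r_{j,t}$ onto those of $r_{j,t+a|_{C_j}}$, and map $K_1$ to $K_0$ accordingly. Surjectivity is possible because $r_{j,a|_{C_j}}$ has two copies in $G$. This map is a collapse.

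Conversely, let $h$ be a collapse from $G$ to $g$. Every vertex of $K_0$ is a constant with two nonadjacent neighbors. Its preimage is therefore not simplicial and lies in $K_1$. As $|K_0|=|K_1|$, the map $h$ is a bijection between the cliques, and it preserves the degrees of all other vertices.

Let $o_i\ge1$ be the number of sets $C_j$ containing $i$. In both graphs, vertices of level $P_i$ have degree $2o_i+4\sum_{i'>i}o_{i'}$, and vertices of level $R_j$ have degree $3+12(m-j)$. These numbers are all distinct, so $h$ maps each level onto the corresponding level. In particular, $h(p_{i,b})=p_{i,b+a(i)}$ for some $a$.

A clique vertex $(p,r)$ is adjacent to some but not all vertices of exactly two levels. Its neighbors there are $p$ and the copies of $r$. Hence, if $h$ maps a copy of $r_{j,t}$ to a copy of $r_{j,t'}$, it maps $(p_{i,t(i)},r_{j,t})$ to $(p_{i,t(i)+a(i)},r_{j,t'})$ for each $i\in C_j$. This forces $t'=t+a|_{C_j}$, so $a|_{C_j}$ has odd sum. Both copies of $r_{j,000}$ have preimages, so $r_{j,a|_{C_j}}$ has two copies and $a|_{C_j}\ne111$. Thus $a$ is a solution. □

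Lists on nonsimplicial vertices save one leaf.

**Theorem 3:** List isomorphism is NP-complete for chordal graphs of leafage at most five.

*Proof.* Membership in NP is clear. Let both graphs be the two-track graph with
$$P_i=\{p_{i,0},p_{i,1}\},\qquad R_j=\{r_{j,i}\mid i\in C_j\},\qquad K=\bigcup_{j}\bigcup_{i\in C_j}P_i\times R_j.$$
Give each vertex outside $K$ its own level as its list. The automorphisms respecting these lists permute the vertices within each level arbitrarily and act on $K$ coordinatewise.

Fix $r_j^*\in R_j$. For $i\in C_j$, give $(p_{i,0},r_j^*)$ the list
$$\{(p_{i,1},r_{j,i})\}\cup\{(p_{i,0},r_{j,i'})\mid i'\in C_j\setminus\{i\}\}.$$
An automorphism sending $p_{i,0}$ to $p_{i,a(i)}$ and $r_j^*$ to $r_{j,i_j}$ respects these lists exactly when, for each $j$, the only element of $C_j$ with value 1 is $i_j$. □

### 3.2 Prime Graphs of Leafage at Most Five

In this subsection, $G$ and $G'$ are vertex-colored prime chordal graphs, and isomorphisms preserve colors. We solve list isomorphism under either of two assumptions.

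- **(A)** $G$ has leafage at most five, and only simplicial vertices have lists.
- **(B)** $G$ has leafage at most four.

Compute a host tree $T$ for $G$ with the minimum number $\lambda\le5$ of leaves and with maximal cliques as bags. If $T$ is a path, Theorem 1(2) applies, since colors can be encoded by lists. Otherwise let $t_1,\dots,t_s$, where $s\le3$, be the nodes of degree at least three. Let $W_1,\dots,W_s$ be their bags. Removing these nodes leaves at most seven paths, called *segments*.

Put $B=\bigcup W_i$. The components of $G-B$ are the *pieces*, and $\Omega$ is the set of pieces. For a piece $D$, let $Z(D)\subseteq N(D)$ be the set of vertices of $B$ adjacent to all of $D$.

Append the numbers $d_i(x)=|N[x]\cap W_i|$ to the color of each vertex $x$. By maximality, $x\in W_i$ if and only if $d_i(x)=|W_i|$. Thus automorphisms now preserve each $W_i$. The *color of a piece* is the isomorphism type of the colored graph it induces.

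**Lemma 3:**

1. Each piece $D$ is an interval graph. For each $i$, the sets $N(v)\cap D$ with $v\in W_i$ form a chain under inclusion. Equivalently, so do the sets $N(x)\cap W_i$ with $x\in D$.
2. Distinct pieces in one segment have different colors. Hence at most seven pieces share a color.
3. If an automorphism moves $D$, then $N(D)\subseteq W_i$ for some $i$.

*Proof.* (1) The tree $T_D$ is a subpath of a segment. For $v\in W_i$, the set $T_v\cap T_D$ is an initial portion of this path, read from the end nearest to $t_i$.

(2) By (1), the color of $D$ determines $|N(D)\cap W_i|$ and $|Z(D)\cap W_i|$, as the maximum and minimum of $d_i$ on $D$. Suppose that $D\ne E$ have the same color and segment. For each $i$, one of the two paths, say $T_D$, lies between $t_i$ and the other. Then
$$N(E)\cap W_i\subseteq Z(D)\cap W_i\subseteq N(D)\cap W_i.$$
Comparing sizes shows that these three sets and $Z(E)\cap W_i$ coincide. So $D\cup E$ is a nontrivial module, a contradiction.

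(3) Every vertex of $N(D)$ lies in the bag of a node $t_i$ bordering the segment of $D$. If no $W_i$ contains $N(D)$, the segment joins two nodes $t_i,t_j$, and $N(D)$ meets both $W_i\setminus W_j$ and $W_j\setminus W_i$. The same holds for $N(E)$, where $E$ is any image of $D$. Hence neither of $t_i,t_j$ separates $T_E$ from the other. So $E$ lies in the same segment, and $E=D$ by (2). □

We try all $O(|G'|^3)$ choices of maximal cliques $W'_1,\dots,W'_s$ of $G'$ with $|W'_i|=|W_i|$ as images of the $W_i$. For each choice we define $B'$, $\Omega'$ and the colors as above. We discard the choice unless $G'$ has the properties in Lemma 3(1) and at most seven pieces of each color.

For $v\in B\cup B'$ and a piece $D$ of the same graph, put $\mu_v(D)=|N(v)\cap D|$. A *frame isomorphism* $\pi$ consists of color-preserving bijections $\Omega\to\Omega'$ and $B\to B'$ such that $\mu_{\pi v}(\pi D)=\mu_v(D)$. The next lemma is a variant of [1, Lemma 5.4].

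**Lemma 4:** The isomorphisms from $G$ to $G'$ are exactly the maps obtained from a frame isomorphism $\pi$ by choosing an arbitrary isomorphism $D\to\pi D$ for each piece $D$. Moreover, a vertex $v\in B$ is determined by its color and $\mu_v$, and likewise in $B'$.

*Proof.* Every isomorphism clearly has this form. For the converse, let $Y$ be a piece or some $W_j$. The sets $N[v]\cap Y$ with $v\in W_i$ form a chain. For pieces this is Lemma 3(1), and for $W_j$ two incomparable sets would give an induced 4-cycle. Consequently, for $v\in W_i$ and $y\in Y$,
$$y\in N[v]\iff |N[v]\cap Y|\ \ge\ |\{z\in Y\mid d_i(z)\ge d_i(y)\}|.$$
The same holds in $G'$. A map of the stated form preserves both sides of the inequality, so it preserves adjacency for pairs meeting $B$. It clearly does so for all other pairs.

The formula also shows that two vertices of $B$ with the same color and the same function $\mu_v$ have equal closed neighborhoods. They would form a nontrivial module. □

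We encode $G$ as a colored hypergraph. It has a point $(D,j)$ for each piece $D$ and $0\le j\le|D|$, colored by $j$ and the color of $D$. It also has a point $z_c$, with a color of its own, for each color $c$ occurring in $B$. The hyperedges are the sets $\{(D,j)\mid 0\le j\le|D|\}$ and, for each $v\in B$ of color $c$, the set $\{z_c\}\cup\{(D,\mu_v(D))\mid D\in\Omega\}$. We encode $G'$ in the same way.

Isomorphisms of these hypergraphs correspond to frame isomorphisms. By Theorem 1(3), we can find a frame isomorphism, or discard the choice if there is none. We can also compute the group $\Gamma$ of frame automorphisms of $G$. By Lemma 4, every element of $\Gamma$ is induced by an automorphism of $G$ and is determined by its action on $\Omega$.

By Theorem 1(2), we can compute for each piece the list of pieces onto which it maps by a list-respecting isomorphism. Pulling all lists back along the frame isomorphism leaves the following question:

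> Is there $\gamma\in\Gamma$ with $\gamma x\in\Lambda(x)$ for every $x\in\Omega\cup B$ that has a list?

A simplicial vertex in $W_i$ has closed neighborhood $W_i$. By primality there is at most one, so $\Gamma$ fixes it and its list can be tested at once. Under (A), we may therefore assume that only pieces have lists.

For $X\subseteq\Omega$, let $\Gamma[X]$ be the subgroup fixing every piece outside $X$. Below, $\Delta$ denotes any such subgroup.

**Definition 5:** An *orbit* means an orbit of $\Delta$ on $\Omega$ with at least two elements. It is *large* if it has at least four. Two distinct orbits $O,O'$ are *independent* if $\Delta$ is transitive on $O\times O'$. A vertex $v\in B$ *splits* $O$ if $\mu_v$ is not constant on $O$.

**Lemma 5:** Let $\gamma$ be a permutation of $\Omega$ that preserves each orbit and fixes all other pieces. Suppose that for every $v\in B$, some $\delta_v\in\Delta$ agrees with $\gamma$ on all orbits split by $v$. Then $\gamma\in\Delta$ and $\gamma v=\delta_vv$.

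*Proof.* We have $\mu_v\circ\gamma^{-1}=\mu_v\circ\delta_v^{-1}=\mu_{\delta_vv}$. By Lemma 4, the map $v\mapsto\delta_vv$ is injective. Together with $\gamma$, it is a frame automorphism fixing every piece that $\Delta$ fixes. □

Let $D$ be a piece moved by $\Gamma$, and let $W(D)$ be the first $W_i$ containing $N(D)$. All images of $D$ have the same $W(D)$. If $E\ne D$ is an image of $D$, then
$$N(E)\not\subseteq Z(D).\tag{1}$$
Otherwise, comparing sizes gives $N(E)=Z(E)=N(D)=Z(D)$, and $D\cup E$ is a module. In particular, $W(D)\setminus Z(D)$ is a nonempty clique.

**Definition 6:** For a moved piece $D$, let $M(D)$ be the component of $G-(D\cup Z(D))$ containing $W(D)\setminus Z(D)$. We say that $D$ *sees* a piece $E\ne D$ if $E\subseteq M(D)$. An orbit $O$ *sees* another orbit $O'$ if every piece of $O$ sees every piece of $O'$.

Seeing is invariant under $\Gamma$. If $D$ does not see $E\ne D$, then $M(D)$ is disjoint from $E\cup N(E)$. Therefore, for $E\neq D$,
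$$N(E)\cap\bigl(W(D)\setminus Z(D)\bigr)\ne\emptyset\ \Longrightarrow\ D\text{ sees }E.\tag{2}$$
By (1) and (2), the pieces of one orbit see each other.

If $v$ splits $O$, then $v\in N(D)$ for some $D\in O$, and $v\notin Z(D')$ for some $D'\in O$. Since $W(D)=W(D')$, we then have $v\in W(D')\setminus Z(D')$.

**Lemma 6:**

1. A set of moved pieces that all see each other has at most $\lambda$ elements. In particular, every orbit has at most five elements.
2. Pairwise independent orbits split by a common vertex have total size at most $\lambda$.

*Proof.* (1) We follow the asteroidal set bound of [12]. By Lemma 3(1), a moved piece $D$ has a vertex $a_D$ with $N(a_D)\cap B=Z(D)$. Choose a node $\tau_D\in T_{a_D}$. The set $M(D)$ is connected and avoids $N[a_D]$. So $T_{M(D)}$ is a subtree that avoids $\tau_D$ and contains $\tau_E$ for every other piece $E$ of the set. The chosen nodes are therefore distinct leaves of the subtree they span. A subtree of $T$ has at most $\lambda$ leaves.

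(2) If $v$ splits $O$ and $O'$, then by implication (2) some piece of $O$ sees some piece of $O'$. If the orbits are independent, invariance shows that $O$ sees $O'$. Now apply the first statement. □

**Lemma 7:** The large orbits can be numbered $O_1,\dots,O_m$ so that, for $i\ne j$, $O_j$ sees $O_i$ if and only if $i<j$.

*Proof.* Choose a node $t^*$ such that each component of $T-t^*$ contains at most half of the leaves of $T$, hence at most two. We claim that $t^*\in T_{M(D)}$ whenever $D$ lies in a large orbit.

Take four pieces of this orbit, including $D$. Their nodes $\tau$ span a subtree with four leaves. If $t^*\notin T_{M(D)}$, the three nodes other than $\tau_D$ lie in one component $U$ of $T-t^*$. The intersection of the spanned subtree with $U\cup\{t^*\}$ still has four leaves, with $t^*$ replacing $\tau_D$ if $\tau_D\notin U$. But the tree on $U\cup\{t^*\}$ has at most three leaves. This proves the claim.

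Now let $D,E$ lie in different large orbits, and suppose that $D$ does not see $E$. Then $M(D)$ is a connected set avoiding $E\cup N(E)$. Both $M(D)$ and $M(E)$ meet the bag of $t^*$, which is a clique. Hence $M(D)\subseteq M(E)$.

Suppose that both equal one set $M$. Since $N(E)\subseteq W(E)\subseteq Z(E)\cup M$ and $N(E)\cap M=\emptyset$, we get $N(E)=Z(E)$. As $D\cap M=\emptyset$, the piece $E$ does not see $D$, and likewise $N(D)=Z(D)$. The definition of $M$ now gives $Z(D)=N(M)=Z(E)$. So $D\cup E$ is a module, a contradiction. Thus $|M(D)|<|M(E)|$.

Number the large orbits by nondecreasing $|M(D)|$. Then $O_j$ sees $O_i$ for $i<j$. By Lemma 6(1), $O_i$ does not also see $O_j$. □

The next lemma shows that a large orbit separates the orbits it sees from the others. It rests on the inequality $4+2>5$.

**Lemma 8:** Let $O,O',O''$ be distinct orbits such that $O$ is large, $O$ sees $O'$, and $O$ does not see $O''$. If $v$ splits $O'$ and $O''$, then $v$ splits $O$, and neither $O'$ nor $O''$ is independent of $O$.

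*Proof.* Choose $E'\in O'$ and $E''\in O''$ with $v\in N(E')\cap N(E'')$. By transitivity on $O''$, some $D\in O$ does not see $E''$. If $v\notin Z(D)$, then $v\in M(D)$ because $E'\subseteq M(D)$, and then $D$ sees $E''$. Hence $v\in Z(D)$, and $\mu_v(D)>0$.

Next choose $F\in O'$ with $v\in W(F)\setminus Z(F)$. Since $|O|+|O'|\ge6$, Lemma 6(1) shows that $O'$ does not see $O$. By transitivity on $O'$, the piece $F$ fails to see some $D'\in O$. By (2), $\mu_v(D')=0$. So $v$ splits $O$. The last assertion follows from Lemma 6(2). □

**Lemma 9:** Suppose that $\Delta$ has $m\ge1$ large orbits. In polynomial time we can find disjoint sets $X_1,X_2\subseteq\Omega$ with the following properties.

1. $\Gamma[X_1\cup X_2]=\Gamma[X_1]\times\Gamma[X_2]$, and this is a subgroup of index at most $120^2$ in $\Delta$.
2. No element of $\Omega\cup B$ is moved by both factors.
3. Each factor has at most $m/2$ large orbits.

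*Proof.* Use the numbering of Lemma 7 and put $h=\lceil m/2\rceil$. Let $\Delta_1$ be the pointwise stabilizer of $O_h$ in $\Delta$. It is normal, so it divides each orbit of $\Delta$ into classes of equal size. Its large orbits are therefore among the $O_i$ with $i\ne h$. If none has $i>h$, let $X_1$ be the set of pieces moved by $\Delta_1$, and let $X_2=\emptyset$.

Otherwise, let $k>h$ be least such that $O_k$ is an orbit of $\Delta_1$. Let $\Delta_2$ be the pointwise stabilizer of $O_k$ in $\Delta_1$. Among the $\Delta_1$-orbits other than $O_k$, let $X_1$ be the union of those seen by $O_k$, and let $X_2$ be the union of the rest. Then $\Delta_2=\Gamma[X_1\cup X_2]$, and its index in $\Delta$ is at most $(5!)^2$.

We claim that no vertex $v$ splits both a $\Delta_2$-orbit in $X_1$ and a $\Delta_2$-orbit in $X_2$. Suppose that $v$ does, and let $O'\subseteq X_1$ and $O''\subseteq X_2$ be the $\Delta_1$-orbits containing them. By Lemma 8 for $\Delta_1$, the vertex $v$ splits $O_k$, and $O'$ is not independent of $O_k$ under $\Delta_1$.

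The normal subgroup $\Delta_2$ acts nontrivially on $O'$. If $|O'|$ were 2 or 3, it would be transitive on $O'$ while fixing $O_k$ pointwise, making these orbits independent. So $O'$ is large. As $O_k$ sees it, $O'=O_i$ with $i<k$, and then $i<h$ by the choice of $k$.

Now $v$ splits $O_i$ and $O_k$, where $i<h<k$. By Lemma 8 for $\Delta$, the orbits $O_h$ and $O_k$ are not independent under $\Delta$. But $\Delta_1$ fixes $O_h$ pointwise and is transitive on $O_k$, so they are independent. This contradiction proves the claim.

For $\delta\in\Delta_2$, let $\gamma$ agree with $\delta$ on $X_1$ and fix all other pieces. On the $\Delta_2$-orbits split by any one vertex, $\gamma$ agrees with $\delta$ or with the identity. So $\gamma\in\Delta_2$ by Lemma 5, which proves (1). A factor moves a vertex of $B$ only if that vertex splits one of its orbits, so the claim also gives (2). The large orbits in $X_1$ have indices below $h$, and those in $X_2$ have indices above $k$. This gives (3). □

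**Lemma 10:** Assume (A) or (B). If $\Delta$ has no large orbit, we can decide in polynomial time whether it contains a list-respecting element.

*Proof.* All orbits have size 2 or 3. The size of every $\Delta$-orbit on $O\times O'$ is divisible by $|O|$ and $|O'|$. So if $O,O'$ are not independent, they have equal size, and a smallest orbit on $O\times O'$ is the graph of a bijection commuting with $\Delta$. Conversely, such a bijection rules out independence.

Being related by such a bijection is an equivalence relation on orbits. Call the union of an equivalence class a *bundle*. The group $\Delta^A$ induced on a bundle $A$ acts faithfully on each of its orbits, and is $S_2$, $A_3$ or $S_3$. Call $A$ *binary* in the first case. The *sign* of an element of $\Delta^A$ is its sign on any one orbit in $A$.

By Lemma 6(2), a vertex splits orbits in at most two bundles. If there are two, we call them *linked*. The same lemma shows that one of two linked bundles is binary, and that under (B) both are.

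Choose $\gamma_A\in\Delta^A$ for each bundle. By Lemma 5, these choices define an element of $\Delta$ if and only if, for all linked $A,A'$, the pair $(\gamma_A,\gamma_{A'})$ is induced by an element of $\Delta$. With $A'$ binary, the induced pairs form a subgroup of $\Delta^A\times S_2$ projecting onto both factors. This subgroup is either the whole product or the graph of a surjective homomorphism $\Delta^A\to S_2$, which must be the sign. So each of these conditions is vacuous or says that two signs are equal.

Lists of fixed elements are tested directly. The list of a moved piece restricts a single $\gamma_A$. Under (B), the list of a moved vertex of $B$ restricts either a single $\gamma_A$ or the signs of two binary bundles, by Lemma 5. For each bundle, record the signs of the elements satisfying all restrictions on that bundle alone. What remains is an instance of 2-SAT in the signs. □

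**Theorem 4:** List isomorphism of vertex-colored prime chordal graphs is solvable in polynomial time under (A) and under (B).

*Proof.* For each choice of the cliques $W'_i$, start with $\Delta=\Gamma$. If there is no large orbit, use Lemma 10. Otherwise apply Lemma 9, and run through the left coset representatives $\delta$ of $\Gamma[X_1]\times\Gamma[X_2]$ in $\Delta$.

An element $\delta\gamma_1\gamma_2$ respects the lists $\Lambda(x)$ exactly when $\gamma_1\gamma_2$ respects the lists $\delta^{-1}\Lambda(x)$. Test these lists directly for elements fixed by both factors. Pass every other list to the unique factor moving its element, and solve the two resulting problems recursively. Accept if all tests succeed for some $\delta$.

Each call makes at most $2\cdot120^2<2^{15}$ recursive calls, each with at most half as many large orbits. So there are $O(|G|^{15})$ calls for each choice of cliques. By Theorem 1(4), each takes polynomial time. □

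### 3.3 The Matching Algorithm

As in [17], we work upward through the two decompositions. For every part $f$ of $g$ and every part $F$ of $G$, we decide whether $F\preceq f$ by the following rules.

**Variable:** Always accept.

**Constant:** Accept if $|F|=1$.

**Type (P):** Suppose that $f$ has $z$ isolated variables and $k$ other components. Require $F$ to have type (P), with exactly $k$ components if $z=0$, and at least $k+z$ components otherwise. Accept if the $k$ other components of $f$ match distinct components of $F$. This is a bipartite matching problem.

**Type (U):** Accept if $F$ has type (U) and the child of $f$ matches the child of $F$.

**Type (Q):** Require $F$ to have type (Q). In both quotients, color each nonsimplicial vertex by the size of its child, and each simplicial vertex by 0. Give each simplicial vertex $q$ of $Q(f)$ the list $\{q'\mid F_{q'}\preceq f_q\}$. Accept if there is a list isomorphism from $Q(f)$ to $Q(F)$.

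**Theorem 5:** Given $g\in\mathcal{LCGP}_5$ and $G\in\mathcal{CG}_5$, we can decide in polynomial time whether $g$ matches $G$.

*Proof.* A connected pattern other than a single variable matches only connected graphs. An isolated variable absorbs any nonempty collection of components. This justifies rule (P). Rule (U) is correct because a universal constant remains universal after substitution, and universal vertices are interchangeable.

If $f$ has type (Q), then by Gallai's theorem $f\theta$ has type (Q), with the same quotient and with children $f_q\theta$. So $F\preceq f$ exactly when some isomorphism $\varphi:Q(f)\to Q(F)$ satisfies $F_{\varphi(q)}\preceq f_q$ for all $q$. For nonsimplicial $q$, Lemma 1 reduces this condition to equality of sizes. This justifies rule (Q).

The quotient $Q(f)$ is isomorphic to a prime induced subgraph of $g$, so Theorem 4 applies under (A). There are $O(|g||G|)$ pairs of parts. □

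**Theorem 6:** List isomorphism is solvable in polynomial time for graphs in $\mathcal{CG}_4$.

*Proof.* Again process pairs of parts upward, testing single vertices directly and rejecting pairs of different types. For type (P), look for a perfect matching between compatible components. For type (U), look for a list-respecting bijection between the sets of all universal vertices. The two remainders must both be empty or be compatible smaller parts. For type (Q), give every quotient vertex the list of vertices with compatible children, and apply Theorem 4 under (B). □

## 4. Minimally Generalized Linear Chordal Graph Patterns

We extend the refinement method of [17]. For a pattern $f$ of type (Q), its *skeleton* is obtained by replacing each child $f_q$ with $q$ simplicial by a single variable. Adjacent simplicial vertices have equal closed neighborhoods, so a prime graph has no such pair. Together with Lemma 1, this shows that the skeleton is a pattern. The following patterns are *elementary*:

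- a single constant;
- two nonadjacent variables;
- a constant adjacent to a variable;
- any skeleton.

By Lemma 1, every pattern other than a single variable is matched by an elementary pattern.

**Algorithm MINL-$\mathcal{LCGP}_5$**

1. Choose $G_1\in S$. Let $\mathcal E$ consist of the first three elementary patterns and the skeletons of all parts of $G_1$ of type (Q).
2. Let $g$ be a single variable.
3. While some variable $x$ of $g$ and some $e\in\mathcal E$ satisfy $S\subseteq L(g[x/e])$, put $g:=g[x/e]$.
4. Output $g$.

**Lemma 11:** The output is a minimally generalized pattern explaining $S$.

*Proof.* The current pattern always explains $S$. Suppose that the output $g$ satisfies $S\subseteq L(f)\subsetneq L(g)$ for some $f$. By Lemma 2, $f\cong g\theta$, and some $\theta(x)$ is not a single variable. Take an elementary $e$ with $\theta(x)\preceq e$. Then $f\preceq g[x/e]$, so $g[x/e]$ explains $S$. We obtain a contradiction by showing that $e\in\mathcal E$ up to isomorphism.

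Only skeletons need an argument. Since $G_1\preceq g[x/e]$, some module $M$ of $G_1$ induces a graph matched by $e$. By Gallai's theorem, this graph has type (Q) and skeleton $e$. Consider the smallest part of $G_1$ containing $M$. It does not have type (P), because $M$ is connected. It does not have type (U), because $M$ has no universal vertex. So it has type (Q). Every proper module of it lies in a child, so it equals $M$. Hence $e\in\mathcal E$. □

**Theorem 7:** For a finite nonempty set $S\subseteq\mathcal{CG}_5$, a minimally generalized linear chordal graph pattern explaining $S$ can be found in polynomial time.

*Proof.* Each refinement increases $w(g)$, and $w(g)\le w(G_1)=2|G_1|$. Each round tests $O(|G_1|^2)$ candidates against every member of $S$. Theorem 5 and Lemma 11 complete the proof. □

By Lemma 2, minimality does not depend on $\ell$ as long as $S\subseteq\mathcal{CG}_\ell$. So the same algorithm serves every $\ell\le5$. For the lower bound, we reduce matching to generalization; see [7] for this connection in the case of string patterns.

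**Theorem 8:** For every $\ell\ge6$, finding a minimally generalized pattern in $\mathcal{LCGP}_\ell$ is NP-hard, even if $S$ consists of two graphs of leafage at most six.

*Proof.* Take $g$ and $G$ from Theorem 2. Put $k=|G|+1$ and $S=\{g^{(k)},G\}$. Both graphs have leafage at most six by the observation after Definition 4.

Let $f$ be any minimally generalized pattern explaining $S$. Since $|f|\le|G|<k$, Lemma 2 gives $g\preceq f$. If $G\preceq g$, then $g$ explains $S$. Minimality gives $L(f)=L(g)$, and so $w(f)=w(g)$. Conversely, $w(f)=w(g)$ implies $f\cong g$, and then $G\preceq g$. Thus comparing $w(f)$ with $w(g)$ decides whether $g$ matches $G$. □

## 5. Conclusions and Future Work

Our theorems determine when these pattern languages can be learned efficiently in the model of [2], [16]. In this model a learner reads an enumeration of a language. After each example, in time polynomial in the total size of the examples read, it outputs a pattern explaining them. It changes its pattern only when an example is not explained, and it must converge to a pattern for the target language.

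**Corollary 1:** The languages of $\mathcal{LCGP}_\ell$ are polynomial time inductively inferable from positive data in this sense for $2\le\ell\le5$. For $\ell\ge6$ they are not, unless P = NP.

*Proof.* For $\ell\le5$, test each example by Theorem 5, and recompute the pattern by Theorem 7 when the test fails. Only finitely many patterns match the first example, and an abandoned pattern never returns. So the learner converges. The final language contains the target, and equals it by minimality.

Conversely, every output $f$ of such a learner is minimally generalized for the current sample $S$. Indeed, if $S\subseteq L(g)\subsetneq L(f)$, the learner would keep $f$ forever when the input continues with an enumeration of $L(g)$. Theorem 8 now applies. □

We have not optimized the large exponent in Theorem 4, and a practical algorithm remains to be found. It is also open whether leafage can be replaced in Theorems 5 and 7 by the asteroidal number, which is at most the leafage [12]. Our proof uses the host tree itself in Lemmas 3 and 7.
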